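# A Sharp Finite-Sample Threshold for Learning the Stationary Edge Probabilities of an Ergodic Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning the stationary edge probabilities of an unknown ergodic Markov chain (MC), with maximum error $\epsilon$ and confidence $1-\delta$, where $\epsilon,\delta\le1/4$. The finite state set is known, all edges are permitted, and the learner reads one training sequence until it decides to stop. Talyansky proved lower bounds for individual chains. We give an information rate $\rho(\epsilon)$ for each chain and show that the required length is $\ln(1/\delta)/\rho(\epsilon)$.

The lower and upper bounds match up to factors $1\pm\eta$ in the length and in $\epsilon$. They hold beyond a burn-in of $O(T\epsilon^{-2}\eta^{-8}\ln^4(T/\eta\epsilon))$ steps, where $T$ is the largest commute time. Every learner needs $T/32$ expected steps from the worst initial state. One learner attains the upper bound for all chains, although it is not computationally efficient. The main tool is a local-to-global theorem: almost all the information about a stationary probability is visible on a small set of states.

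## Abbreviations and Notations

- $V$, $n$: the set of states and its size
- $P$, $Q$: the concept MC and a candidate MC
- $\sigma_x$, $\sigma_{xy}=\sigma_xP_{xy}$: stationary state and edge probabilities of $P$; those of $Q$ are $\sigma^Q$
- $H_S$, $H_x^+$: the hitting time of a set $S$ and the first positive time at $x$
- $\mathrm{KL}$, $\mathrm{kl}$: relative entropy and its Bernoulli case
- $|q|$: the sum of the entries of a nonnegative vector $q$
- $c$: a positive absolute constant that may change between occurrences

# 1 Introduction

This work has two main contributions.

- We find the sample complexity of an individual ergodic MC with its leading constant, allowing an arbitrarily small relative change in the error $\epsilon$.
- For fixed $\epsilon$, this constant is attained after a burn-in nearly linear in the commute time $T$. No bound of order $o(T)$ is possible.

A MC has about $n^2$ parameters, and a likelihood test pays for all of them. The asymptotically optimal test of [9], for example, adds at least $n(n-1)$ to $\ln(1/\delta)$ in its threshold. Our learner runs many small tests instead, each watching the training sequence only on a set of states. The difficulty is to prove that these tests lose only an arbitrarily small fraction of the information, even when the chain is not reversible and the candidate is far from the concept.

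**Example.** Let all transition probabilities be $1/n$, and fix $\epsilon$. The bounds of [10] apply to this chain only for errors below $n^{-2}$. We show that, as $n\to\infty$, its sample complexity is
$$(1+o(1))\frac{n\ln(1/\delta)}{\ln n}\qquad\text{whenever }\ln(1/\delta)\gg\ln^5n .$$
The excess in the threshold of [9] is of lower order only when $\ln(1/\delta)\gg n^2$.

Section 2 reviews earlier work and Section 3 states the main theorem. Section 4 collects tools, and Section 5 gives the proof. Section 6 estimates the rate from training data. Section 7 bounds it by convex programs and treats the example.

# 2 Related Work

## 2.1 Training Markov Chains

Talyansky [10, Theorems 5.5.2, 6.0.7 and 7.1.6] perturbs two edges that leave one state and reduces learning to distinguishing Bernoulli variables. His bounds need an inequality between a stationary probability and a condition number, and they have no matching upper bound.

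Wolfer and Kontorovich [12] give minimax rates for the transition matrix up to logarithms, and a mixing-time upper bound for stationary edge probabilities in $\ell_1$. Chan, Ding and Li [2] relate learning the transition matrix to multiple cover times. Hsu et al. [7] construct empirical confidence intervals for reversible chains. These results do not identify leading constants.

## 2.2 Sharp Constants

The closest work is that of Sethi et al. [9] on sequential testing of MCs. They prove a finite-sample lower bound in terms of the divergence $D$ defined below, and attain it as $\delta\to0$ with the chain fixed. Degenne and Koolen [3] treat bandit problems with several correct answers in the same limit.

Our rate $\rho$ is the one these works suggest, and our lower bounds follow their change-of-measure arguments. The new result is the finite-sample upper bound with this constant and a nearly optimal dependence on $T$, together with Theorem 5.2, on which it rests.

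## 2.3 Techniques

Li, Sutter and Kuhn [8] study the nonconvex divergence balls that we use. Trendelkamp-Schroer, Wu and Noé [11] obtain convexity for reversible estimation by taking logarithms of stationary probabilities. Our convex programs are non-reversible relatives of theirs.

Random terminal sets appear in graph sparsification [4]. We analyze them with the leave-one-out symmetry of learning theory [5]. Test factors of the form $1+\lambda(G-1)$ are familiar from [6].

# 3 Problem Statement

All MCs are ergodic and have the same state set $V$, with $n\ge2$. As in [10],
$$\operatorname{dist}_\sigma(Q,Q')=\max_{e\in V\times V}|\sigma^Q_e-\sigma^{Q'}_e| .$$

A *learner* reads $X_0,X_1,\dots$ up to a stopping time $\tau$ and returns a MC $\hat P$. It may be randomized. It is *sound* if, for every MC $Q$ and every initial distribution,
$$\Pr\nolimits_Q\big(\tau<\infty,\ \operatorname{dist}_\sigma(\hat P,Q)>\epsilon\big)\le\delta .$$
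The sample complexity $SC(P,\epsilon,\delta)$ is the infimum of $\max_x\mathbb E_x\tau$ over sound learners, with expectations taken under $P$. The infimum includes learners designed specially for $P$.

Define
$$T=\max_{x,y}(\mathbb E_xH_y+\mathbb E_yH_x),\qquad D(Q)=\sum_{x,y}\sigma_{xy}\ln\frac{P_{xy}}{Q_{xy}},\qquad \mathcal B(r)=\{Q:D(Q)\le r\}.$$
For a set $\mathcal C$ of MCs, let $\operatorname{rad}\mathcal C=\inf_{\hat P}\sup_{Q\in\mathcal C}\operatorname{dist}_\sigma(\hat P,Q)$, with $\operatorname{rad}\emptyset=0$. This radius depends only on the infimum and supremum of each coordinate $\sigma^Q_e$ over $\mathcal C$. The *learning rate* of $P$ is
$$\rho(\epsilon)=\sup\{r\ge0:\operatorname{rad}\mathcal B(r)\le\epsilon\}.$$
It is nondecreasing. It is finite for $\epsilon<1/2$, since a chain with positive entries can put nearly all its stationary mass on any chosen loop.

**Theorem 3.1** There is an absolute constant $C$ with the following property. For $\epsilon,\delta\in(0,1/4]$ there is a sound learner $LA$, depending only on $n,\epsilon,\delta$, for which the statements below hold. Take any MC $P$, any initial distribution and any $\eta\in(0,1/4]$, and put
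$$L=\ln\frac T{\eta\epsilon},\qquad T_0=T+\min\Big\{\frac T{\epsilon^2},\frac n{\rho(\epsilon/2)}\Big\},\qquad l_0=C\eta^{-8}L^4T_0 .$$
Then for every integer $l\ge l_0$:

(a) If $l\le(1-\eta)\dfrac{\ln(1/\delta)}{\rho((1+\eta)\epsilon)}$, every sound learner has $\Pr_P(\tau\le l)\le l^{-2}$.

(b) If $l\ge(1+\eta)\dfrac{\ln(1/\delta)}{\rho((1-\eta)\epsilon)}$, the learner $LA$ has $\Pr_P(\tau>l)\le l^{-2}$.

Applying (a) at the largest admissible $l$ and summing the tails in (b) gives the following.

**Corollary 3.2** Under the same assumptions,
$$(1-\eta)\frac{\ln(1/\delta)}{\rho((1+\eta)\epsilon)}-2l_0\ \le\ SC(P,\epsilon,\delta)\ \le\ (1+\eta)\frac{\ln(1/\delta)}{\rho((1-\eta)\epsilon)}+2l_0 .$$

Lemma 5.1 adds that $SC\ge T/32$. We do not claim that the powers of $L$, $\epsilon$ and $\eta$ in $l_0$ are optimal.

# 4 Mathematical and Information Theory Background

## 4.1 Excursions

We use two standard identities [1, Chapter 2]. For $x\ne y$,
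$$\sigma_x\Pr\nolimits_x(H_y<H_x^+)=1/(\mathbb E_xH_y+\mathbb E_yH_x).$$
Also, if a stopping time $\tau'$ has finite mean and $X_{\tau'}=X_0$, the expected number of visits to $x$ before $\tau'$ is $\sigma_x\mathbb E\tau'$.

The first identity gives $\sigma_x\ge1/T$, hence $n\le T$. For nonempty $S$ and $x\notin S$ it gives
$$\sigma_x\Pr\nolimits_x(H_S<H_x^+)\ge1/T. \tag{4.1}$$
Let $\sigma_y\Gamma_S(x,y)$ be the expected number of visits to $y$ before $H_S$, starting at $x$. By (4.1),
$$\Gamma_S(x,y)\le T\Pr\nolimits_x(H_y<H_S). \tag{4.2}$$
For the reversed chain $P^*_{xy}=\sigma_{yx}/\sigma_x$, the corresponding matrix is the transpose of $\Gamma_S$.

An *$S$-excursion* is a path $x_0,\dots,x_j$, $j\ge1$, whose ends $a=x_0$ and $b=x_j$ lie in $S$ and whose interior avoids $S$. Give it the mass
$$\sigma_a\prod_iP_{x_{i-1}x_i}=\sigma_b\prod_iP^*_{x_ix_{i-1}},$$
and write $\mathbb M_S$ for integration against this measure. Reversing the part of an excursion before a marked position shows two facts.

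- The integral of the number of traversals of an edge $f$ is $\sigma_f$.
- Excursions with a marked visit to $x\notin S$ have total mass $\sigma_x$. Their parts after and before the mark are independent runs of $P$ and $P^*$ from $x$, stopped at $S$.

## 4.2 Concentration

The next two lemmas are standard in nature and are proved in Appendix A. Let $N_x(l)$ count the times $i<l$ with $X_i=x$.

**Lemma 4.1** For $\eta\in(0,1)$ and any initial distribution, with probability at least $1-cn\exp(-\eta^2l/(cT))$, all states satisfy $|N_x(l)-l\sigma_x|\le\eta l\sigma_x$.

**Lemma 4.2** Let $g_i\le\Lambda$ be adapted random variables, where $\Lambda\ge1$ and $\mathbb E[\mathrm e^{-g_i}\mid\mathcal F_{i-1}]\le1$. Then $\bar g_i=\mathbb E[g_i\mid\mathcal F_{i-1}]\ge0$. For $\eta\in(0,1)$ and $t>0$, with probability at least $1-2\mathrm e^{-t}$,
$$\Big|\sum_{i\le j}(g_i-\bar g_i)\Big|\le\eta\sum_{i\le j}\bar g_i+3\Lambda t/\eta\qquad\text{for all }j .$$

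## 4.3 Information Theory

Let $\chi(A)=A+\mathrm e^{-A}-1\ge0$. Let $\kappa(\theta,m)=\theta\ln(\theta/m)-\theta+m$, a jointly convex function with $\kappa(0,0)=0$. We have
$$\ln\cosh\frac{A-B}2=\frac{A+B}2+\ln\frac{\mathrm e^{-A}+\mathrm e^{-B}}2\le\frac{\chi(A)+\chi(B)}2. \tag{4.3}$$
Minimizing over $A$ gives, for $\theta,m\ge0$,
$$\theta A+m(\mathrm e^{-A}-1)\ge-\kappa(\theta,m),\quad\text{with equality if }\theta=m\mathrm e^{-A}. \tag{4.4}$$

**Lemma 4.3** Let $Q\in\mathcal B(r)$ and $\psi_x=\ln(\sigma^Q_x/\sigma_x)$. Then $\mathbb M_S\ln\cosh\frac{\psi_a-\psi_b}2\le r$ for every nonempty $S$. If $rT\le1$, both the oscillation of $\psi$ and $\operatorname{dist}_\sigma(P,Q)$ are at most $c\sqrt{rT}$. In particular, $\rho(\epsilon)\ge\epsilon^2/(cT)$.

**Proof** Let $A$ be the sum of $\ln(P_f/Q_f)$ along an excursion, and let $B=A+\psi_b-\psi_a$. Then $\mathbb M_SA=\mathbb M_SB=D(Q)$. The quantities $\mathrm e^{-A}$ and $\mathrm e^{-B}$ are the forward and backward likelihood ratios of the excursion. Hence $\mathbb M_S(\mathrm e^{-A}-1)\le0$ and $\mathbb M_S(\mathrm e^{-B}-1)\le0$, and (4.3) proves the first claim.

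Taking $S=\{x,y\}$ and using (4.1) bounds $|\psi_x-\psi_y|$. Since $\min\psi\le0\le\max\psi$, we get $|\sigma^Q_x-\sigma_x|\le c\sqrt{rT}$. Pinsker's inequality gives $\sigma_x|Q_{xy}-P_{xy}|\le\sqrt r$, which completes the bound on the distance. ∎

The next lemma uses the assumption that all edges are permitted.

**Lemma 4.4 (Completion)** Let $q_x>0$ and $z_{xy}\ge0$ satisfy
$$\sum_yz_{xy}\le q_x,\qquad\sum_xz_{xy}\le q_y,\qquad\sum_{x,y}\sigma_{xy}\ln\frac{P_{xy}q_x}{z_{xy}}\le r. \tag{4.5}$$
Then some $Q'\in\mathcal B(r)$ has $\sigma_x^{Q'}=q_x/|q|$ and $z_{xy}\le|q|\sigma^{Q'}_{xy}\le z_{xy}+rq_x/\sigma_x$.

**Proof** Let $d_x$ and $d'_y$ be the slacks in the first two constraints. Then $|d|=|d'|$. If this sum is positive, add $d_xd'_y/|d|$ to $z_{xy}$. Both marginals become $q$, and the last sum in (4.5) does not increase. Dividing row $x$ by $q_x$ gives $Q'$, which is ergodic because its support contains that of $P$.

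By Jensen's inequality, row $x$ contributes at least $-\sigma_x\ln(1-d_x/q_x)\ge\sigma_xd_x/q_x\ge0$ to the original sum. Thus $d_x\le rq_x/\sigma_x$. ∎

# 5 Sample Complexity of Markov Chains

It suffices to prove Theorem 3.1 for $\eta$ below a small absolute constant, with $c\eta$ in place of $\eta$ in conditions (a) and (b). Rescaling $\eta$ then changes only $C$. Throughout this section $\gamma=\eta\epsilon$.

If $r\ge\rho(\epsilon/2)/2$, Lemma 4.3 gives $1/r\le cT_0$ and $\ln(1/r)\le cL$. Since $l/\ln l$ increases, a sufficiently large $C$ makes
$$\frac{L\ln(nl)}{\eta^2lr}\quad\text{and}\quad\frac{T\ln(nl)}{\eta^2l} \tag{5.1}$$
smaller than any prescribed absolute constant for all $l\ge l_0$.

## 5.1 Definitions

Fix an edge $e=(u,v)$, put $U=\{u,v\}$, and let $S\supseteq U$. The *type* of an $S$-excursion is $e$ if the excursion is that single edge, and otherwise it is the pair $(a,b)$ of its ends. The types are thus $S\times S$ together with one extra parallel edge $e$. When $S=V$ we delete the ordinary pair $(u,v)$, so that types are just edges. Let $P_a$ and $Q_a$ be the laws of the type of an excursion from $a$, and write $P_aG$ for the mean of $G$ under $P_a$.

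Given a candidate $Q$, put $p=\sigma^Q+\gamma\sigma$, on both states and edges. Its *local cost* is
$$J_S(Q,e)=\min_z\sum_{a\in S}\sigma_a\sum_fP_a(f)\ln\frac{P_a(f)\,p_a}{z_f}.$$
Here $z\ge0$ is a function on types, its outgoing and incoming sums at each $a\in S$ equal $p_a$, and $z_e=p_e$. A feasible point of finite cost is $z_f=p_a\tilde Q_a(f)$, where
$$\tilde Q_a=(\sigma^Q_aQ_a+\gamma\sigma_aP_a)/p_a. \tag{5.2}$$
The minimum is attained by compactness.

## 5.2 Learnability vs. Distinguishability

We begin with two bounds that need no burn-in.

**Lemma 5.1** Let $\epsilon,\delta\le1/4$ and consider any sound learner.

(i) If $\operatorname{dist}_\sigma(P,Q)>2\epsilon$, then $\mathbb E_P\tau\ge\mathrm{kl}(1-\delta,\delta)/D(Q)-T$.

(ii) $\max_x\mathbb E_x\tau\ge T/32$.

**Proof** (i) Assume $\mathbb E_P\tau$ and $D(Q)$ are finite. Stopping with an answer correct for $P$ has probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$. The chain rule and data processing give
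$$\sum_x\mathbb E_PN_x(\tau)\,\mathrm{KL}(P_{x\cdot}\|Q_{x\cdot})\ge\mathrm{kl}(1-\delta,\delta).$$
Extending $\tau$ to the next visit to $X_0$ shows that $\mathbb E_PN_x(\tau)\le\sigma_x(\mathbb E_P\tau+T)$.

(ii) By replacing only row $y$ with a positive row, we can bring the stationary probability of $(y,y)$ arbitrarily close to $0$ or to $1$. No answer is correct for both resulting chains, and they agree with $P$ until $H_y$. Therefore $\Pr_x(\tau<H_y)\le2\delta$.

Put $t=\max_x\mathbb E_x\tau$. Markov's inequality gives $\Pr_x(H_y>\lfloor4t\rfloor)\le3/4$ for all $x$. Iterating yields $\mathbb E_xH_y\le16t$. ∎

Part (i) uses correctness only at $P$ and $Q$, so it also applies to the fixed-length learning functions of [10]. Part (ii) shows that no fixed length is sound for all MCs, which is why the learner must choose when to stop.

**Proof of Theorem 3.1(a)** Let $r=(1+\eta)\rho((1+\eta)\epsilon)$. For each edge, choose two chains of $\mathcal B(r)$ that nearly minimize and maximize its stationary probability. This gives at most $2n^2$ chains with radius greater than $\epsilon+\gamma$.

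Replace each such $Q$ by the chain $Q'$ with edge probabilities $(\sigma^Q+\gamma\sigma)/(1+\gamma)$. The radius remains greater than $\epsilon$. Each row of $Q'$ is a mixture of the rows of $Q$ and $P$, so $D(Q')\le r$. Also $\ln(P_f/Q'_f)\le\ln(2T/\gamma)\le2L$.

By Lemmas 4.1 and 4.2 and (5.1), outside an event of probability $l^{-2}/2$, each log-likelihood ratio of $P$ against $Q'$ at time $l$ is at most
$$(1+\eta)^2lr+cL\ln(nl)/\eta\le(1+3\eta)lr .$$
Every answer is wrong for some $Q'$. A change of measure therefore gives
$$\Pr\nolimits_P(\tau\le l)\le l^{-2}/2+2n^2\delta\,\mathrm e^{(1+3\eta)lr}.$$
By (5.1), this is at most $l^{-2}$ when $\ln(1/\delta)\ge(1+4\eta)lr$. ∎

## 5.3 From Small Sets to the Whole Chain

We now show that a candidate with small local costs cannot have an edge probability far outside the range allowed by the divergence ball.

**Theorem 5.2** Let $r\ge\rho(\epsilon/2)/2$ and $k=\lceil C_1rTL^2/(\eta^4\gamma^2)\rceil$, where $C_1$ is a large absolute constant. Suppose that $J_S(Q,e)\le r$ for every $S\supseteq U$ with $|S|\le k+3$. Then there are $Q^-,Q^+\in\mathcal B((1+3\eta)r)$ with
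$$\sigma_e^{Q^-}-c\gamma\le\sigma_e^Q\le\sigma_e^{Q^+}+c\gamma .$$

The proof searches for these chains with a convex program. If its value were too large, its dual solution would certify this. We transfer that certificate to a small random set and contradict the hypothesis.

**Proof** If $n\le k+3$, the minimizer for $S=V$ gives a chain in $\mathcal B(r)$ whose probability of $e$ is $p_e/(1+\gamma)$, and we are done. Otherwise $rT/\gamma^2\le k<n\le T$, so $r\le\gamma^2$.

**Step 1: separating the edge $e$.** Let $F$ be the set of edges $f\ne e$ with $\sigma_f>0$. Define
$$\sigma_x^+=\sigma_x-\sigma_e1[x=u],\qquad\sigma_x^-=\sigma_x-\sigma_e1[x=v],$$
define $p_x^\pm$ likewise, and put $\phi_x^\pm=\ln(p_x^\pm/\sigma_x^\pm)\ge\ln\gamma$. Terms and constraints with $\sigma_x^\pm=0$ are omitted. Outside $U$ the two potentials agree, and we write $\phi_x$. Let
$$\beta^+=\sigma_u\,\mathrm{kl}(\sigma_e/\sigma_u,\,p_e/p_u),\qquad\beta^-=\sigma_v\,\mathrm{kl}(\sigma_e/\sigma_v,\,p_e/p_v).$$

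For the rest of the proof, $\mathbb M=\mathbb M_S$ excludes the excursion $e$. Put $\Delta=\phi_a^+-\phi_b^-$. The start and end marginals of $\mathbb M$ are $\sigma^+$ and $\sigma^-$. Expanding $\beta^\pm$ therefore gives, for every $S\supseteq U$,
$$\mathbb M\Delta=\beta^--\beta^+. \tag{5.3}$$

Let $z$ attain $J_S$. On an excursion of type $f$, put $A=\phi_a^++\ln(\sigma_aP_a(f)/z_f)$ and $B=A-\Delta$. Then
$$J_S=\beta^++\mathbb MA=\beta^-+\mathbb MB,$$
and for each $a,b\in S$,
$$\mathbb M[\mathrm e^{-A}-1;\text{ start }a]\le0,\qquad\mathbb M[\mathrm e^{-B}-1;\text{ end }b]\le0. \tag{5.4}$$

If $|S|\le k+3$, then (4.3) gives $\mathbb M\ln\cosh(\Delta/2)\le r$. Moreover,
$$\mathbb M\mathrm e^{|\Delta|}\le\gamma^{-1}\mathbb M(\mathrm e^{\phi_a^+}+\mathrm e^{\phi_b^-})\le4/\gamma .$$
For $\Lambda\ge2$ we have $\Delta^2\le c\Lambda\ln\cosh(\Delta/2)+\Lambda^2\mathrm e^{|\Delta|-\Lambda}$. Taking $\Lambda$ to be a large multiple of $L$ yields
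$$\mathbb M_S\Delta^2\le cLr\qquad(|S|\le k+3). \tag{5.5}$$

**Step 2: the global program.** The variables are $A_f$ for $f\in F$, and $\psi_x\in[\phi_x-\gamma,\phi_x+\gamma]$ for $x\notin U$. Set $\psi_x^\pm=\psi_x$ outside $U$ and $\psi_x^\pm=\phi_x^\pm$ on $U$. For $f=(x,y)$, put $B_f=A_f-\psi_x^++\psi_y^-$. Minimize $\beta^++\sum_F\sigma_fA_f$ subject to
$$\sum_{f\text{ out of }x}\sigma_f(\mathrm e^{-A_f}-1)\le0,\qquad\sum_{f\text{ into }y}\sigma_f(\mathrm e^{-B_f}-1)\le0. \tag{5.6}$$
Here and below, edge sums run over $F$. By (5.3) with $S=V$, the objective also equals $\beta^-+\sum\sigma_fB_f$.

The program is convex, its feasible sublevel sets are compact, and large $A_f$ make (5.6) strict. Let $R$ be its value. We claim that
$$R\le(1+3\eta)r. \tag{5.7}$$

This claim implies the theorem. Put $q_x=\sigma_x\mathrm e^{\psi_x}$ outside $U$ and $q_x=p_x$ on $U$. Put $z_f=\sigma_f\mathrm e^{\psi_x^+-A_f}$ on $F$, $z_e=p_e$, and $z=0$ elsewhere. These satisfy (4.5) with cost $R$, and $|q|=1+O(\gamma)$. The completion $Q'$ of Lemma 4.4 serves as $Q^+$. If $\sigma_u\ge\gamma$, then $Rq_u/\sigma_u\le4r/\gamma\le4\gamma$, so it also serves as $Q^-$. If $\sigma_u<\gamma$, take $Q^-=P$.

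**Step 3: the certificate.** For $\theta:F\to[0,1]$, define
$$m_x=\frac1{\sigma_x^+}\sum_{f\text{ out of }x}\sigma_f\theta_f,\qquad m_y^*=\frac1{\sigma_y^-}\sum_{f\text{ into }y}\sigma_f(1-\theta_f).$$
For $f=(x,y)$, let $d_f=\theta_f-m_x$ and $d_f^*=1-\theta_f-m_y^*$. Let $\nu_x=\sigma_x(1-m_x-m_x^*)$ outside $U$, and $\nu_x=0$ on $U$. Finally, let
$$W(\theta)=\beta^++\sum_{f=(x,y)}\sigma_f\big[(1-\theta_f)(\phi_x^+-\phi_y^-)-\kappa(\theta_f,m_x)-\kappa(1-\theta_f,m_y^*)\big].$$
The function $W$ is concave, and $W(1/2)=(\beta^++\beta^-)/2\ge0$.

Take an optimum of the program, with Karush–Kuhn–Tucker multipliers $m_x,m_y^*\ge0$ for (5.6). Stationarity in $A_f$ says that $m_x\mathrm e^{-A_f}+m_y^*\mathrm e^{-B_f}=1$. Set $\theta_f=m_x\mathrm e^{-A_f}$. By complementary slackness, the multipliers are exactly the averages defined above.

The derivative of the Lagrangian in $\psi_x$ is $\nu_x$. Optimality over the interval gives $\nu_x(\phi_x-\psi_x)=\gamma|\nu_x|$. Now write
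$$A_f=\theta_fA_f+(1-\theta_f)B_f+(1-\theta_f)(\psi_x^+-\psi_y^-)$$
and use the equality case of (4.4). It shows that $R$ is the expression $W(\theta)$ with $\psi$ in place of $\phi$. Hence
$$W(\theta)=R+\gamma\sum_x|\nu_x|. \tag{5.8}$$
Since $\theta_f,m_x\le1$, we have $d_f^2\le4(\mathrm e^{-A_f/2}-1)^2\le4\chi(A_f)$. Thus $\sum\sigma_fd_f^2\le4R$, and similarly $\sum\sigma_f(d_f^*)^2\le4R$.

Suppose (5.7) fails. Then $t=(1+\eta)r/W(\theta)\le1-\eta$. Replace $\theta$ by $t\theta+(1-t)/2$, which multiplies $d$, $d^*$ and $\nu$ by $t$. For the new $\theta$, define
$$\mu_x=\sum_{f\text{ out of }x}\sigma_fd_f^2+\sum_{f\text{ into }x}\sigma_f(d_f^*)^2+\gamma|\nu_x| .$$
Concavity and (5.8) give
$$\theta_f\in[\eta/2,1-\eta/2],\qquad W(\theta)\ge(1+\eta)r,\qquad|\mu|\le16r. \tag{5.9}$$

**Step 4: choosing the set.** For $x\notin S$, let $\omega_S(x)=\mathbb E_x(\phi_x-\phi^-_{X_{H_S}})^2$. Put
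$$\Xi=\sum_{x,y\notin S}\mu_x\mu_y\Gamma_S(x,y),\qquad\Omega=\sum_{x\notin S}\mu_x\omega_S(x),\qquad s=\sqrt{rT/k}\le\frac{\eta^2\gamma}{L\sqrt{C_1}} .$$
We show that some $S\supseteq U$ with $|S|\le k+2$ satisfies
$$\Xi\le crs^2,\qquad\Omega\le cLrs^2. \tag{5.10}$$

If $\mu=0$, take $S=U$. Otherwise draw $y_0,\dots,y_k$ independently from $\mu/|\mu|$. Put $S=U\cup\{y_1,\dots,y_k\}$ and $S'=S\cup\{y_0\}$.

By symmetry, a run from $x$ hits $y_0$ strictly before all the other $y_i$ with probability at most $1/(k+1)$. By (4.2), $\mathbb E\Xi\le|\mu|^2T/k$.

For $x\in S'\setminus U$, the $S'$-excursions from $x$ that end elsewhere have mass at least $1/T$, by (4.1). Their end is distributed as the first state of $S'\setminus\{x\}$ hit from $x$. With (5.5), this gives
$$\sum_{x\in S'\setminus U}\omega_{S'\setminus\{x\}}(x)\le T\,\mathbb M_{S'}\Delta^2\le cLrT .$$
Exchangeability now yields
$$\mathbb E\Omega=|\mu|\,\mathbb E[\omega_S(y_0);\,y_0\notin S]\le c|\mu|LrT/k .$$
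Markov's inequality proves (5.10). Fix such a set $S$.

**Step 5: summing the certificate along excursions.** On an excursion $x_0,\dots,x_j$ with edges $f_1,\dots,f_j$, put
$$\Theta_i=m_a+\sum_{h\le i}d_{f_h},\qquad\Theta=\Theta_j,\qquad\Theta^*=m_b^*+\sum_{h\le j}d^*_{f_h},\qquad Z=\sum_{0<i<j}\frac{\nu_{x_i}}{\sigma_{x_i}} .$$
Then $\Theta+\Theta^*=1+Z$. Given the start, $(\Theta_i)$ is a martingale. Given the end, $\Theta^*$ is the final value of a martingale in reversed time. Excursion lengths have exponential tails, which justifies optional stopping below. In particular,
$$\mathbb M(\Theta^*-m_b^*)^2=\sum\sigma_f(d_f^*)^2\le16r,\qquad\mathbb MZ^2\le2\Xi/\gamma^2\le crs^2/\gamma^2. \tag{5.11}$$
The second bound follows by expanding the square and marking the earlier visit.

At an interior position,
$$\Theta_i-m_{x_i}=\sum_{h=1}^i\big(\nu_{x_h}/\sigma_{x_h}-d^*_{f_h}\big).$$
Mark a visit $x_i=x$. Its past is a run of $P^*$, along which the $d^*$ are martingale differences. The conditional mean of $|\Theta_i-m_x|$ is therefore at most
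$$\frac1\gamma\sum_{y\notin S}\Gamma_S(y,x)\mu_y+\Big(\sum_{y\notin S}\Gamma_S(y,x)\mu_y\Big)^{1/2}.$$
The next edge is independent of this past. By Cauchy–Schwarz and $s\le\gamma$,
$$I:=\mathbb M\sum_{0<i<j}d_{f_{i+1}}^2|\Theta_i-m_{x_i}|\le\Xi/\gamma+\sqrt{|\mu|\Xi}\le crs .$$

Let $\Phi$ be a function on $\mathbb R$ whose second derivative is $\lambda$-Lipschitz, and write
$$\Phi[\alpha,m]=\Phi(\alpha)-\Phi(m)-\Phi'(m)(\alpha-m).$$
Taylor's formula gives $\Phi[m'+d,m']\le\Phi[m+d,m]+\lambda d^2|m'-m|/2$. By the martingale property,
$$\mathbb M\Phi[\Theta,m_a]=\mathbb M\sum_i\Phi[\Theta_i,\Theta_{i-1}]\le\sum_{f=(x,y)}\sigma_f\Phi[\theta_f,m_x]+c\lambda rs, \tag{5.12}$$
where the last term bounds $\lambda I/2$. Reversing time gives the same inequality for $\Theta^*$, $1-\theta$ and $m^*$.

**Step 6: the contradiction.** Let $\hat\theta$ be the projection of $\Theta$ onto $[\eta/4,1-\eta/4]$. Return to the local variables $A,B$ of Step 1. Write $A=\hat\theta A+(1-\hat\theta)B+(1-\hat\theta)\Delta$, and apply (4.4) and (5.4):
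$$J_S\ge\beta^++\mathbb M\big[(1-\hat\theta)\Delta-\kappa(\hat\theta,m_a)-\kappa(1-\hat\theta,m_b^*)\big]. \tag{5.13}$$
We compare this with $W(\theta)$ term by term.

*The entropy terms.* Take $\Phi''(\alpha)=1/\max\{\alpha,\eta/4\}$. Then $\lambda=16/\eta^2$, and $\Phi[\cdot,\cdot]=\kappa$ on $[\eta/4,\infty)^2$. Since $\hat\theta$ lies between $m_a$ and $\Theta$, (5.12) gives
$$\mathbb M\kappa(\hat\theta,m_a)\le\sum\sigma_f\kappa(\theta_f,m_x)+crs/\eta^2 .$$
Similarly, using $\Phi''\le4/\eta$,
$$\kappa(1-\hat\theta,m_b^*)\le\Phi[\Theta^*-Z,m_b^*]\le\Phi[\Theta^*,m_b^*]+\frac4\eta\big(|Z|\,|\Theta^*-m_b^*|+Z^2\big).$$
By (5.11) and the reversed form of (5.12),
$$\mathbb M\kappa(1-\hat\theta,m_b^*)\le\sum\sigma_f\kappa(1-\theta_f,m_y^*)+crs/\eta^2+crs/(\eta\gamma).$$

*The projection.* Take instead $\Phi''(\alpha)$ to be $8/\eta$ times the distance from $\alpha$ to $[\eta/2,1-\eta/2]$. Then $\Phi[\theta_f,m_x]=0$ and $\Phi[\Theta,m_a]\ge(\Theta-\hat\theta)^2$. By (5.12), $\mathbb M(\Theta-\hat\theta)^2\le crs/\eta$. Together with (5.5), this gives
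$$|\mathbb M(\Theta-\hat\theta)\Delta|\le cr\sqrt{Ls/\eta}.$$

*The linear term.* The two martingale properties and $1-\Theta=\Theta^*-Z$ give
$$\mathbb M(1-\Theta)\Delta=\sum_{a\in S}\sigma_a^+(1-m_a)\phi_a^+-\sum_{b\in S}\sigma_b^-m_b^*\phi_b^-+\sum_{x\notin S}\nu_x\mathbb E_x\phi^-_{X_{H_S}} .$$
The linear term of $W(\theta)$ is the same expression with $\phi_x$ in place of $\mathbb E_x\phi^-_{X_{H_S}}$. The two differ by at most
$$\gamma^{-1}\sqrt{|\mu|\Omega}\le crs\sqrt L/\gamma .$$

Substituting these estimates into (5.13), we obtain
$$J_S\ge W(\theta)-cr\Big(\frac s{\eta^2}+\frac s{\eta\gamma}+\sqrt{\frac{Ls}\eta}+\frac{s\sqrt L}\gamma\Big)\ge(1+\eta)r-cC_1^{-1/4}\eta r .$$
For large $C_1$ this exceeds $r$, contrary to the hypothesis. This proves (5.7). ∎

## 5.4 Learning Stationary Edge Probabilities

It remains to detect a large local cost with a small family of tests. Call a function $G_0\ge0$ on types *admissible* if there are reals $\xi_a,\xi'_b,\xi''$ and $\alpha_a>0$ such that, on the types leaving each $a$, either $G_0\equiv1$ or
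$$G_0(f)=(\xi_a+\xi_b'+\xi''1[f=e])/\alpha_a ,$$
where $b$ is the end of $f$.

**Lemma 5.3** If $J_S(Q,e)>r$, some admissible $G_0$ satisfies $Q_aG_0\le1$ and $P_a(1/G_0)\le1$ for all $a\in S$, and
$$\sum_a\sigma_aP_aG_0\le2/\gamma,\qquad\sum_a\sigma_aP_a\ln G_0>r .$$

**Proof** Let $z$ attain $J_S$. The constraints are linear, so the optimality conditions give a function $h_f=\xi_a+\xi_b'+\xi''1[f=e]\ge0$ with $h_fz_f=\sigma_aP_a(f)$. Put $\bar h_a=\tilde Q_ah>0$.

The sum $\sum h_fz_f$ is the same at all feasible points. Thus $\sum p_a\bar h_a=\sum\sigma_a$, and
$$\sum_a\sigma_aP_a\ln(h/\bar h_a)=J_S-\sum_a\sigma_a\ln(p_a\bar h_a/\sigma_a)\ge J_S .$$

Let $G_0=1+\lambda_a(h/\bar h_a-1)$, where $\lambda_a\in[0,1]$ maximizes $P_a\ln G_0$. This function is admissible and satisfies the last inequality of the lemma. At the maximum, $\lambda_a$ times the derivative is nonnegative, which reads $P_a(1-1/G_0)\ge0$. Jensen's inequality then gives $P_aG_0\ge1$.

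Since $\tilde Q_aG_0=1$, formula (5.2) implies both $Q_aG_0\le1$ and $\gamma\sigma_aP_aG_0\le p_a$. ∎

**The learner.** A *test* consists of an edge $e$, a set $S$ containing its ends, an integer $K\ge2$, and a function
$$G=\big(1+\lfloor K\min\{G_0,K\}\rfloor\big)/K$$
with $G_0$ admissible.

Fix $e$, $S$, $K$ and the rows on which $G_0\equiv1$. Then $G$ is determined by $(|S|^2+1)K^2$ homogeneous linear inequalities in $3|S|+1$ parameters. By Sauer's lemma, $N$ such inequalities in $d$ parameters have at most $(N+1)^d$ truth patterns. So there are at most $(nK)^{cj}$ tests with a given $K$ and $|S|=j$. We can therefore give the tests weights $w=(nK)^{-c|S|}$ with total at most $1$.

Let $f_1,f_2,\dots$ be the types of the completed $S$-excursions of the training sequence. A test *rejects* $Q$, permanently, once
$$\prod_i\frac{G(f_i)}{Q_{a_i}G}\ge\frac1{w\delta}, \tag{5.14}$$
where $a_i$ is the start of $f_i$. The learner $LA$ stops when the candidates not yet rejected have radius less than $\epsilon$. It returns a MC within $\epsilon$ of all of them.

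Under $Q$, the product in (5.14) is a nonnegative martingale of mean $1$. By Ville's inequality, it ever reaches $1/(w\delta)$ with probability at most $w\delta$. A union bound shows that $LA$ is sound.

**Proof of Theorem 3.1(b)** Let $c_2$ exceed the constant in the conclusion of Theorem 5.2. Put
$$r=\frac{\rho((1-c_2\eta)\epsilon)}{1+4\eta},\qquad K=2+\Big\lceil\frac2{\eta\gamma r}\Big\rceil,\qquad k'=\min\{n,k+3\}.$$
Then $r\ge\rho(\epsilon/2)/2$, $\ln(nK)\le cL$, and
$$k'/r\le c\eta^{-6}L^2T_0. \tag{5.15}$$

Consider the tests with this $K$, with $|S|\le k'$, and with $P_a(1/G)\le1+1/K$ for all $a$. For each of them, $g=\ln G+1/K$ satisfies $P_a\mathrm e^{-g}\le1$ and $g\le cL$. Apply Lemma 4.2 to the successive excursions with $t=ck'L+3\ln l$, and apply Lemma 4.1. By a union bound and (5.1), all the conclusions hold together with probability at least $1-l^{-2}$. We work on this event, which does not depend on any candidate.

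Suppose $J_S(Q,e)>r$ for some $e$ and some $S$ with $|S|\le k'$. Round the function $G_0$ of Lemma 5.3 to obtain $G$. Then $Q_aG\le1+1/K$ and $P_a(1/G)\le1+1/K$. Since $\ln G\ge\ln G_0-G_0/K$,
$$\sum_a\sigma_aP_ag\ge r-\frac2{\gamma K}\ge(1-\eta)r .$$
Each $P_ag$ is nonnegative, and at least $N_a(l)-1\ge(1-2\eta)l\sigma_a$ excursions from $a$ are complete by time $l$. The logarithm of the product in (5.14) is therefore at least
$$\sum_ig(f_i)-\frac{2l}K\ge(1-5\eta)lr-\frac{cL(k'L+\ln l)}\eta .$$
By (5.1) and (5.15), the last error term and $\ln(1/w)\le ck'L$ add up to at most $\eta lr$. Hence $Q$ is rejected whenever $(1-6\eta)lr\ge\ln(1/\delta)$.

For such $l$, every remaining candidate satisfies the hypothesis of Theorem 5.2 for every edge. Since $(1+3\eta)r<\rho((1-c_2\eta)\epsilon)$, their radius is at most
$$\operatorname{rad}\mathcal B((1+3\eta)r)+c\gamma\le(1-c_2\eta)\epsilon+c\eta\epsilon<\epsilon .$$
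So $LA$ has stopped by time $l$. ∎

# 6 Concept MC vs. Learned MC

The rate $\rho$ depends on the unknown concept. A training sequence of length $l_0$ is enough to estimate it, whatever confidence is eventually required.

Let $\hat\rho_l$ be $1/l$ times the supremum of those $t\ge\ln4$ for which $LA$, run with $\delta=\mathrm e^{-t}$, stops by time $l$. Put $\hat\rho_l=0$ if there is no such $t$. This number depends only on $n$, $\epsilon$ and the training sequence.

**Corollary 6.1** In the setting of Theorem 3.1, if $l\ge l_0$, then with probability at least $1-2l^{-2}$,
$$\frac{\rho((1-\eta)\epsilon)}{1+\eta}\le\hat\rho_l\le\frac{\rho((1+\eta)\epsilon)}{1-\eta}.$$

**Proof** On each sequence, the stopping time of $LA$ is nondecreasing in $t$. Apply Theorem 3.1(b) with $t/l$ equal to the left side, and Theorem 3.1(a) with $t/l$ equal to the right side. Both values of $t$ exceed $\ln4$, by (5.1). ∎

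# 7 Efficient Calculation

## 7.1 Derivation

Any family in $\mathcal B(r)$ of radius greater than $\epsilon$ certifies that $\rho(\epsilon)\le r$, and so yields a lower bound on the sample complexity. Although $\mathcal B(r)$ need not be convex in $\sigma^Q$, the constraints (4.5) are convex in $(\ln q,\ln z)$.

For $r>0$ and an edge $e=(u,v)$, restrict $z$ to the support of $P$ together with $e$. Consider two geometric programs subject to (4.5):

- Maximize $z_e$ subject to $|q|\le1$.
- If $\sigma_e>0$, minimize $z_e$ subject to $\sum_x\sigma_x\ln(q_x/\sigma_x)=0$.

The optima exist, since the cost constraint bounds $z_{xy}/q_x$ away from zero on the support of $P$, and hence bounds all ratios $q_x/q_y$. Let $\mathcal F_r\subseteq\mathcal B(r)$ consist of $P$ and the completions of these at most $2n^2$ solutions.

**Proposition 7.1** With $\sigma_{\max}=\max_x\sigma_x$,
$$0\le\operatorname{rad}\mathcal B(r)-\operatorname{rad}\mathcal F_r\le c\,\sigma_{\max}\min\{1,rT\}.$$

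**Proof** By Lemma 4.4, the first program attains $\sup_{Q\in\mathcal B(r)}\sigma_e^Q$ exactly. Let $\lambda\le\sigma_e$ be the corresponding infimum. If $rT>1$ or $\sigma_e=0$, the chain $P$ approximates $\lambda$ well enough.

Otherwise, apply Lemma 4.3 to the completion of any feasible point of the second program. The function $\ln(q_x/\sigma_x)$ has mean zero and oscillation at most $c\sqrt{rT}$. Hence $1\le|q|\le1+crT$ and $q_u\le c\sigma_u$.

Every chain in $\mathcal B(r)$ gives a feasible point after rescaling, so the optimum is at most $(1+crT)\lambda$. Its completion gives $e$ probability at most
$$(1+crT)\lambda+cr\le\lambda+c\sigma_urT.\qquad∎$$

The gap is thus negligible compared with $\epsilon$ when $\sigma_{\max}\min\{1,rT\}\ll\epsilon$. We do not have an efficient exact calculation of $\rho$ in general, or an efficient implementation of $LA$.

## 7.2 Example

Let $P_{xy}=1/n$ for all $x,y$, so that $T=2n$. We show that $\rho(\epsilon)\sim(\ln n)/n$ for each fixed $\epsilon\in(0,1/2)$.

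For the upper bound, change only row $x$, setting $Q_{xy}=1/(n^2\ln n)$ for $y\ne x$. Then $\sigma^Q_{xx}\to1$ and $D(Q)\sim(\ln n)/n$.

For the lower bound, suppose $\operatorname{dist}_\sigma(P,Q)>\epsilon>n^{-2}$. Some state has $\sigma_x^Q>\epsilon$, while all but $n/\ln n$ states have $\sigma_y^Q\le(\ln n)/n$. Lemma 4.3 with $S=V$ gives
$$D(Q)\ge\frac2n\Big(1-\frac1{\ln n}\Big)\ln\cosh\Big(\frac12\ln\frac{\epsilon n}{\ln n}\Big)\sim\frac{\ln n}n .$$

For fixed $\epsilon,\eta\le1/4$ we have $l_0=O(n\ln^4n)$. Corollary 3.2 now gives $SC\sim n\ln(1/\delta)/\ln n$ whenever $\ln(1/\delta)\gg\ln^5n$.

For constant $\delta$, the leading term is $o(n)$, whereas Lemma 5.1 gives $SC\ge n/16$. The burn-in therefore cannot be replaced by a term of order $o(T)$.

# Appendix A: Concentration Bounds

**Proof of Lemma 4.1** For an integer $H\ge0$,
$$H^j\le j!\,\#\{0\le t_1\le\dots\le t_j<H\}.$$
The Markov property and $\max_y\mathbb E_yH_x^+\le T$ therefore give
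$$\mathbb EH_x^j\le j!\,T^j,\qquad\mathbb E_x(H_x^+)^j\le j!\,T^{j-1}/\sigma_x .$$

We use Bernstein's inequality in the following form. If independent variables satisfy $\sum\mathbb E|Y_i|^j\le\frac{j!}2vT^{j-2}$ for all $j\ge2$, their sum deviates from its mean by at least $t$ with probability at most $2\exp(-t^2/(2v+2Tt))$.

The time of the $i$-th visit to $x$ is $H_x$ plus $i-1$ independent return times. For $i=(1\pm\eta)l\sigma_x+O(1)$, its mean is $(1\pm\eta)l+O(T)$. We may assume $l\ge cT/\eta^2$, since otherwise the lemma is trivial. Then $v=clT$ is admissible. Take $t=\eta l/2$ and sum over $x$. ∎

**Proof of Lemma 4.2** Jensen's inequality gives $\bar g_i\ge0$. For $|s|\le1/\Lambda$ and $g\le\Lambda$,
$$\mathrm e^{sg}-1-sg\le3\Lambda s^2\chi(g).$$
For $g<0$, this follows by comparing power series. For $g\ge0$, the left side is at most $s^2g^2$, and $g^2\le(2+g)\chi(g)$.

Since $\mathbb E[\chi(g_i)\mid\mathcal F_{i-1}]\le\bar g_i$, the process
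$$\exp\Big(s\sum_{i\le j}(g_i-\bar g_i)-3\Lambda s^2\sum_{i\le j}\bar g_i\Big)$$
is a supermartingale. Apply Ville's inequality with $s=\pm\eta/(3\Lambda)$. ∎
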